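# Optimal rates of strong convergence for parallel Tseng splitting applied to common variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel inertial Tseng algorithm of Suparatulatorn, Cholamjiak, Gibali and Mouktonglang converges strongly to a selected common solution of finitely many monotone inclusions with Lipschitz forward operators. We extend their theorem to any number of local Tseng steps per iteration and determine how fast this solution can be computed. Suppose that each inclusion has a Hölder error bound with exponent $p\in(0,1]$ and that the intersection of the solution sets is Hölder regular with exponent $q\in(0,1]$. With suitable parameters, the squared error after $N$ parallel steps is $O(N^{-pq/(1+p-pq)})$. A second algorithm attains this rate without knowing $p$, $q$ or the Lipschitz constants. For two or more inclusions in infinite dimension, no deterministic or randomized splitting method has a better worst-case order. The original algorithm, with inertial parameters at most $1/2$, cannot beat the worst-case exponent $pq/(2-pq)$, which is smaller whenever $p<1$.

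**MSC:** 47H05; 47J25; 65Y05; 68Q25

**Keywords:** Common variational inclusion problem; Tseng's splitting algorithm; Hölder error bound; Rate of convergence; Oracle complexity

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. For $i=1,\dots,K$, let $F_i:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, and let $G_i:\mathcal H\to2^{\mathcal H}$ be maximal monotone. The common variational inclusion problem asks for a point of
$$\Phi:=\bigcap_{i=1}^K Z_i,\qquad Z_i:=(F_i+G_i)^{-1}(0).\tag{1.1}$$
It arises, for example, when one signal is observed through several filters.

For a single inclusion, Tseng [19] introduced the step $x\mapsto t$ given by
$$s=J^{G_i}_\gamma(x-\gamma F_ix),\qquad t=s-\gamma(F_is-F_ix),\tag{1.2}$$
where $J^G_\gamma=(I+\gamma G)^{-1}$. Gibali and Thong [8] gave strongly convergent versions with adaptive stepsizes. For (1.1), Suparatulatorn et al. [17] proposed the parallel inertial Tseng type algorithm (PITTA)
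$$r_k=u_k+\xi_k(u_k-u_{k-1}),\qquad u_{k+1}=a_k\varphi(u_k)+(1-a_k-b_k)u_k+b_k\bar t_k.\tag{1.3}$$
Here $\varphi$ is a contraction, and $\bar t_k$ is the farthest from $r_k$ among the $K$ points obtained from $r_k$ by (1.2). Their main result [17, Theorem 3.4] states that $u_k\to\mu$, where $\mu=P_\Phi\varphi(\mu)$, provided that $\xi_k\|u_k-u_{k-1}\|/a_k\to0$. It gives no rate. Further parallel methods appear in [13].

Rates are known for neighbouring problems. Alves et al. [1] gave complexity bounds for a strongly convergent inertial Tseng method for one inclusion. Dvurechensky et al. [7] estimated gap functions for hierarchical variational inequalities. Borwein, Li and Tam [5] combined Hölder regularity of individual operators with Hölder regularity of an intersection, and obtained rates of convergence to an unspecified common fixed point.

The closest results on the distance to a *prescribed* solution concern best approximation. Pang [15] proved the rate $O(k^{-1/2})$ for Haugazeau's method under linear regularity, with a lower bound for a restricted class of projection methods. Barros et al. [2] obtained the rate $O(k^{-q/(4-2q)})$ for Halpern iterations when an intersection of convex sets has a Hölder error bound with exponent $q$.

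We use two exponents, in the manner of [5]: $p$ for the individual inclusions and $q$ for the intersection (Assumption 5). Put
$$\theta:=\frac{pq}{1+p-pq},\qquad \theta_0:=\frac{pq}{2-pq}.\tag{1.4}$$
Merging the two error bounds into one leads to the exponent $\theta_0$ for the squared error, which is an estimate of the type in [2]. We show that the optimal exponent is $\theta$.

1. We allow several consecutive Tseng steps for each inclusion and choose the farthest point over all inclusions *and all steps*. Strong convergence persists, which contains [17, Theorem 3.4]. Under Assumption 5 and with suitable parameters, the squared error after $N$ parallel steps is $O(N^{-\theta})$ (Theorem 3.3).
2. A hybrid variant attains the same bound without knowing $p$, $q$ or the error bound constants, and with no logarithmic loss (Theorem 3.4).
3. For $K\ge2$ in infinite dimension, no method that evaluates the $F_i$ and the resolvents of the $G_i$ has a better worst-case order (Theorem 3.5).
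4. For PITTA with $K=2$ and $\xi_k\le1/2$, the best worst-case exponent is exactly $\theta_0$ (Theorem 3.3 and Proposition 4.1).

For instance, if $p=q=1/2$, the worst-case cost of reaching accuracy $\varepsilon$ falls from order $\varepsilon^{-14}$ to the optimal order $\varepsilon^{-10}$.

Section 2 lists the tools. Section 3 contains the algorithms, their analysis and the lower bound. Section 4 gives the comparison with PITTA and an application to signal recovery, and Section 5 closes the paper.

## 2 Preliminaries

We write $P_S$ for the projection onto a nonempty closed convex set $S$ and $d(x,S)$ for the distance to it. The following facts can be found in [3].

**Lemma 2.1** *Let $F:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, and let $G$ be maximal monotone. Then $M=F+G$ is maximal monotone. Its resolvents are everywhere defined and nonexpansive, and $M^{-1}(0)$ is closed and convex. If $v_k\in My_k$, $y_k\rightharpoonup y$ and $v_k\to0$, then $0\in My$.*

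**Lemma 2.2** ([20]) *Let $\Xi_k\ge0$ satisfy $\Xi_{k+1}\le(1-\delta_k)\Xi_k+\delta_kB_k$ for all large $k$, where $\delta_k\in(0,1)$, $\sum\delta_k=\infty$ and $\limsup B_k\le0$. Then $\Xi_k\to0$.*

**Lemma 2.3** *If $s,\zeta\in(0,1]$ and $X\in[0,1]$, then $\min\{\zeta^{s-1}X,\max\{\zeta^s,X\}\}\le X^s$.*

*Proof* Use the first entry of the minimum if $X\le\zeta$, and the second otherwise. □

## 3 Main result

Write $M_i=F_i+G_i$. The first four assumptions are implied by those of [17].

**Assumption 1** Each $F_i$ is monotone and $\mathcal L_i$-Lipschitz continuous, and each $G_i$ is maximal monotone.

**Assumption 2** $\Phi\neq\emptyset$.

**Assumption 3** $\xi_k\ge0$, $a_k\in(0,1)$, $a_k\to0$, $\sum a_k=\infty$, $0<b^*\le b_k\le b'<1$ and $a_k+b_k\le1$.

**Assumption 4** $\varphi:\mathcal H\to\mathcal H$ is $\rho$-Lipschitz continuous with $0\le\rho<1$.

Let $\mu$ be the fixed point of $P_\Phi\circ\varphi$, and put $g:=\varphi(\mu)-\mu$. Since $\langle g,P_\Phi x-\mu\rangle\le0$, we have
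$$\langle g,x-\mu\rangle\le\|g\|\,d(x,\Phi)\qquad(x\in\mathcal H).\tag{3.1}$$
The last assumption is used only for rates.

**Assumption 5** There are $p,q\in(0,1]$ and, for each $R>0$, a number $\kappa_R$ such that, whenever $\|x-\mu\|\le R$,

(a) $d(x,Z_i)\le\kappa_R\|v\|^p$ for all $i$ and all $v\in M_ix$;

(b) $d(x,\Phi)\le\kappa_R\max_i d(x,Z_i)^q$.

The left-hand sides are at most $R$. Hence it suffices to verify (a) for $\|v\|\le1$ and (b) for $\max_id(x,Z_i)\le1$ with some constant $\kappa$, and then take $\kappa_R=\max\{\kappa,R\}$.

The letters $C,c$ denote positive constants that may change from line to line and depend only on the *data*. The data are $K$, $\mathcal L_i$, $\rho$, the fixed numerical parameters of the algorithm, and an upper bound for $\|u_0-\mu\|$, $\|u_1-\mu\|$ and $\|g\|$. Where Assumption 5 is used, they also include $p$, $q$ and the numbers $\kappa_R$.

### 3.1 Local Tseng steps

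Fix $\lambda_i\in(0,1)$ and $\gamma_1^i>0$. Worker $i$ keeps a stepsize $\gamma$, initially $\gamma_1^i$. A *step* of this worker at $x$ computes (1.2) and then, as in [8, 17], replaces $\gamma$ by
$$\min\Bigl\{\gamma,\ \lambda_i\frac{\|x-s\|}{\|F_ix-F_is\|}\Bigr\}$$
if $F_ix\ne F_is$. Stepsizes are never reset. With $\lambda:=(1+\max_i\lambda_i)/2$, the step is *regular* if $\|t-s\|\le\lambda\|x-s\|$. Our unit of cost is the *parallel step*, in which each worker makes at most one step.

In a *sweep of length $m$ from $x$*, every worker makes $m$ consecutive steps
$$x=t^{i,0}\mapsto t^{i,1}\mapsto\dots\mapsto t^{i,m}.$$
The *output* $\bar t$ is a point farthest from $x$ among all the $t^{i,j}$, and the *radius* is $\omega:=\|\bar t-x\|$. A sweep is regular if all its steps are regular. Running several steps independently before combining the results is familiar from string averaging [6].

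> **Algorithm 1** (PITTA with local steps)
>
> **Initialization:** Choose $u_0,u_1\in\mathcal H$ and integers $m_k\ge1$. For $k=1,2,\dots$:
>
> **Step 1.** Set $r_k=u_k+\xi_k(u_k-u_{k-1})$.
>
> **Step 2.** Make a sweep of length $m_k$ from $r_k$, with output $\bar t_k$ and radius $\omega_k$.
>
> **Step 3.** Set $u_{k+1}=a_k\varphi(u_k)+(1-a_k-b_k)u_k+b_k\bar t_k$.

For $m_k\equiv1$ this is PITTA. We omit its stopping test, since a point of $\Phi$ need not be $\mu$.

**Lemma 3.1** *Under Assumptions 1, 2 and 4, all stepsizes are at least $\underline\gamma:=\min_i\min\{\gamma_1^i,\lambda_i/\mathcal L_i\}$, and at most $C$ steps of an entire run are irregular. Every step satisfies $\|t-\mu\|\le C\|x-\mu\|$. A regular step of worker $i$ satisfies*
$$\|t-y\|^2\le\|x-y\|^2-2\gamma\langle v,s-y\rangle\qquad\text{whenever }v\in M_iy.\tag{3.2}$$

*Proof* The lower bound follows from Lipschitz continuity. In an irregular step, $\gamma\|F_ix-F_is\|>\lambda\|x-s\|$, so the stepsize is multiplied by a factor smaller than $\lambda_i/\lambda<1$. This can happen at most $C$ times. For $\gamma\le\gamma_1^i$, the map $x\mapsto t$ fixes $\mu$ and is $C$-Lipschitz continuous. Finally, $(x-t)/\gamma\in M_is$ and
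$$\|t-y\|^2=\|x-y\|^2-\|x-s\|^2+\|t-s\|^2-2\langle x-t,s-y\rangle.$$
Regularity and monotonicity give (3.2). □

The next lemma explains the gain: a long sweep with a small radius certifies a nearby point whose residual is smaller by the factor $m$. The summation in its proof is the one used for ergodic estimates, as in [12].

**Lemma 3.2** *Let Assumptions 1, 2 and 4 hold.*

(i) *A regular sweep from $x$ satisfies $\|\bar t-u\|\le\|x-u\|$ for all $u\in\Phi$.*

(ii) *If regular sweeps from a bounded sequence $\{x_k\}$ have radii tending to $0$, then $\limsup\langle g,x_k-\mu\rangle\le0$.*

(iii) *If Assumption 5 holds and $\|x-\mu\|\le R$, then a regular sweep from $x$ of length $m$ and radius $\omega$ satisfies*
$$d(x,\Phi)\le C_R\bigl(\omega^q+(\omega/m)^{pq}\bigr),\tag{3.3}$$
*where $C_R$ depends only on $R$ and the data.*

*Proof* Part (i) follows from (3.2) with $v=0$.

Fix a worker $i$, and denote the quantities of its $j$th step by $\gamma_j,s^j,t^j$. By regularity,
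$$(1-\lambda)\|t^{j-1}-s^j\|\le\|t^{j-1}-t^j\|\le2\omega.$$
Hence $\|s^j-x\|\le c_1\omega$ with $c_1=3/(1-\lambda)$. Put
$$\Gamma=\sum_{j=1}^m\gamma_j,\qquad y=J_\Gamma^{M_i}x,\qquad v=(x-y)/\Gamma\in M_iy.$$
Summing (3.2) gives
$$\|x-y\|^2\ge2\sum_{j=1}^m\gamma_j\langle v,s^j-y\rangle\ge2\|x-y\|\bigl(\|x-y\|-c_1\omega\bigr).$$
Since $\Gamma\ge m\underline\gamma$ and the resolvent fixes $\mu$, we obtain
$$\|x-y\|\le2c_1\omega,\qquad\|v\|\le\frac{2c_1\omega}{m\underline\gamma},\qquad\|y-\mu\|\le\|x-\mu\|.\tag{3.4}$$

In (ii), it follows from (3.4) and Lemma 2.1 that every weak cluster point of $\{x_k\}$ lies in $\Phi$. The assertion then follows from (3.1).

In (iii), (3.4) and Assumption 5(a) give $d(x,Z_i)\le C_R(\omega+(\omega/m)^p)$ for every $i$. Now apply Assumption 5(b). □

We can now extend and quantify [17, Theorem 3.4].

**Theorem 3.3** *Let Assumptions 1–4 hold, let $\{u_k\}$ be generated by Algorithm 1, and put $\epsilon_k:=\xi_k\|u_k-u_{k-1}\|/a_k$.*

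(i) *If $\epsilon_k\to0$, then $u_k\to\mu$ for every choice of $\{m_k\}$.*

(ii) *Let Assumption 5 hold as well. Take $a_k=a/(k+k_0)$ with $2a(1-\rho)>1$ and $k_0\ge a$, and take $m_k=\lceil k^\sigma\rceil$ with $\sigma\ge0$. Choose $\xi_k$ so that $\epsilon_k\le Ek^{-1/2}$ for a fixed $E$. Then*
$$\|u_k-\mu\|^2\le Ck^{-\alpha},\qquad\alpha:=\min\Bigl\{\frac q{2-q},\ (1+2\sigma)\theta_0\Bigr\}.$$
*In terms of the cost $N=m_1+\dots+m_k$,*
$$\|u_{k+1}-\mu\|^2\le\begin{cases}CN^{-\theta_0}&\text{if }\sigma=0,\\[2pt] CN^{-\theta}&\text{if }\sigma=\dfrac{1-p}{p(2-q)}.\end{cases}$$

*Proof* In (i), let $E=\sup_k\epsilon_k$. In both parts we count $E$ among the data. Put $e_k=\|u_k-\mu\|$ and $\Xi_k=e_k^2$, and note that $\|r_k-u_k\|=a_k\epsilon_k$. Let $\chi_k=0$ if the $k$th sweep is regular, and $\chi_k=1$ otherwise. By Lemma 3.1, $\sum\chi_k\le C$.

**Claim 1** *$e_k\le C$ for all $k$.*

Lemma 3.1 gives $\|\bar t_k-\mu\|\le(1+C\chi_k)(e_k+a_kE)$. Therefore
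$$e_{k+1}\le(1+C\chi_k)\bigl[(1-(1-\rho)a_k)e_k+a_k(\|g\|+E)\bigr].\tag{3.5}$$
The bracket is at most $\max\{e_k,(\|g\|+E)/(1-\rho)\}$, and $\prod(1+C\chi_k)\le C$. This proves the claim.

**Claim 2** *Fix $\eta\in(0,2(1-\rho))$. If $\chi_k=0$, then, with constants that may also depend on $\eta$,*
$$\Xi_{k+1}\le(1-\eta a_k)\Xi_k+a_kB_k,\qquad B_k:=2\langle g,r_k-\mu\rangle-\frac{c\,\omega_k^2}{a_k}+C(a_k+\epsilon_k^2).$$

Let $y_k=(1-b_k)r_k+b_k\bar t_k$. By Lemma 3.2(i),
$$\begin{aligned}\|y_k-\mu\|^2&\le\|r_k-\mu\|^2-b_k(1-b_k)\omega_k^2\\&\le\Xi_k+2a_k\epsilon_ke_k+Ca_k^2-b^*(1-b')\omega_k^2.\end{aligned}$$
We have $u_{k+1}=y_k+a_kf_k$, where
$$f_k=\varphi(u_k)-u_k+(1-b_k)(u_k-r_k)/a_k.$$
Since $\|f_k\|\le C$ and $\|y_k-u_k\|\le\omega_k+Ea_k$,
$$\begin{aligned}\langle f_k,y_k-\mu\rangle&\le\langle\varphi(u_k)-u_k,u_k-\mu\rangle+\epsilon_ke_k+C(\omega_k+a_k)\\&\le-(1-\rho)\Xi_k+\langle g,r_k-\mu\rangle+\epsilon_ke_k+C(\omega_k+a_k).\end{aligned}$$
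Expanding $\|y_k-\mu+a_kf_k\|^2$ now yields
$$\begin{aligned}\Xi_{k+1}\le{}&(1-2(1-\rho)a_k)\Xi_k+2a_k\langle g,r_k-\mu\rangle+4a_k\epsilon_ke_k\\&-b^*(1-b')\omega_k^2+Ca_k\omega_k+Ca_k^2.\end{aligned}$$
The claim follows from the inequalities
$$4\epsilon_ke_k\le(2(1-\rho)-\eta)\Xi_k+C\epsilon_k^2,\qquad Ca_k\omega_k\le\tfrac12b^*(1-b')\omega_k^2+Ca_k^2.$$

**Claim 3** *Assertion (i) holds.*

Take $\eta=1-\rho$. Suppose that $B_k$ is bounded below by a positive number along a subsequence. Along it, $\omega_k^2\le Ca_k\to0$. Lemma 3.2(ii) then gives $\limsup B_k\le0$ along the same subsequence, a contradiction. Thus $\limsup B_k\le0$. Since $\chi_k=0$ for large $k$, Lemma 2.2 gives $\Xi_k\to0$.

**Claim 4** *Assertion (ii) holds.*

Choose $\eta$ with $\eta a>1$. If $\chi_k=0$, then (3.1) and (3.3) give
$$a_kB_k\le Ck^{-1}\omega_k^q+Ck^{-1-\sigma pq}\omega_k^{pq}-c\,\omega_k^2+Ck^{-2}.$$
Apply Young's inequality $A\omega^s-\frac c2\omega^2\le CA^{2/(2-s)}$ with $s=q$ and with $s=pq$. Since $\alpha\le1$, this gives $a_kB_k\le Ck^{-1-\alpha}$.

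Put $X_k=k^\alpha\Xi_k$. As $\eta a>1\ge\alpha$, there is $k_1\le C$ such that, for $k\ge k_1$ with $\chi_k=0$,
$$X_{k+1}\le(1-c/k)X_k+C/k\le\max\{X_k,C/c\}.$$
There are at most $C$ other indices, and for them (3.5) gives $X_{k+1}\le C(X_k+1)$. Hence $X_k\le C$.

Finally, $N\le2k^{1+\sigma}$. If $\sigma=0$, then $\alpha=\theta_0$. If $\sigma=(1-p)/(p(2-q))$, then both entries in the definition of $\alpha$ equal $q/(2-q)$, and $\alpha/(1+\sigma)=\theta$. □

### 3.2 The same rate without knowing the exponents

The best value of $\sigma$ depends on $p$ and $q$, which are seldom known. We therefore let the observed radius decide when a sweep ends, and we use the projection step of Haugazeau [9]. That step was combined with a farthest-point rule in parallel hybrid methods such as [10].

Let $Q(w,x,t)$ be the projection of $w$ onto
$$\{u:\langle w-x,u-x\rangle\le0\}\cap\{u:\|t-u\|\le\|x-u\|\}.$$
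Both constraints are affine in $u$, and the projection has a closed form [3].

In the next algorithm, an irregular step is discarded and repeated with the updated stepsize. By Lemma 3.1 this costs at most $C$ extra parallel steps in total, and it makes every sweep regular.

> **Algorithm 2** (Adaptive parallel Tseng algorithm)
>
> **Initialization:** Choose $u_1\in\mathcal H$ and $\tau>1$ with $\tau\rho^2<1$. For $k=1,2,\dots$:
>
> **Step 1.** Set $w=\varphi(u_k)$ and $x=w$.
>
> **Step 2.** For $n=1,2,4,\dots$ with $n\le\tau^k$, perform *phase $n$* as follows. Set the cutoff $h=n$. While $h\ge1$ and the sweeps of this phase have total length less than $3n$:
>
> - Extend a sweep from $x$ one step at a time. Declare *success* as soon as its length $m$ and radius $\omega$ satisfy $\omega^2\ge mh/n^2$. Declare *failure* if this does not occur for any $m=1,\dots,h$.
> - Replace $x$ by $Q(w,x,\bar t)$. After a failure, also replace $h$ by $h/2$.
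>
> **Step 3.** Set $u_{k+1}=x$.

For $n\ge1$ we shall use the scales
$$\delta=n^{-\theta},\qquad\ell=\delta^{1/q},\qquad\zeta=\ell^{1/p}.\tag{3.6}$$
By (1.4), they satisfy $\zeta\le\ell\le\delta\le1$ and $n\ell\zeta=\delta$. Note also that $\theta\le1$.

**Theorem 3.4** *Under Assumptions 1, 2 and 4, the sequence generated by Algorithm 2 converges strongly to $\mu$. If Assumption 5 also holds, then the latest iterate $u_k$ available after $N\ge1$ parallel steps satisfies $\|u_k-\mu\|^2\le CN^{-\theta}$.*

*Proof* Put $\Xi_k=\|u_k-\mu\|^2$. During iteration $k$, define
$$\Delta(x):=\|w-\mu\|^2-\|w-x\|^2-\|w-\varphi(\mu)\|^2.$$

**Claim 1** *The algorithm is well defined. Each sweep, with its projection, decreases $\Delta(x)$ by at least $\omega^2/4$. All inner points satisfy $\|x-\mu\|\le C$ and $|\Delta(x)|\le C$, and*
$$\Delta(x)\le2\langle g,x-\mu\rangle,\qquad\Xi_{k+1}\le\rho^2\Xi_k+\Delta(u_{k+1}).\tag{3.7}$$

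Let $W(x)=\{u:\langle w-x,u-x\rangle\le0\}$. Initially $W(x)=\mathcal H$. If $\Phi\subset W(x)$, then Lemma 3.2(i) shows that the set defining $x^+=Q(w,x,\bar t)$ contains $\Phi$. So $x^+$ exists, and $\Phi\subset W(x^+)$ by the characterization of projections.

From $\|\bar t-x^+\|\le\|x-x^+\|$ we get $\|x-x^+\|\ge\omega/2$. Since $x^+\in W(x)$, it follows that
$$\|w-x^+\|^2\ge\|w-x\|^2+\omega^2/4.$$
Since $\mu\in W(x)$,
$$\|x-\mu\|^2+\|w-x\|^2\le\|w-\mu\|^2.$$
This gives the second inequality in (3.7). It also gives $\|u_{k+1}-\mu\|\le\rho\|u_k-\mu\|+\|g\|$, and hence the asserted bounds. The first inequality in (3.7) follows from the identity
$$\Delta(x)=2\langle g,x-\mu\rangle-\|x-\mu-w+\varphi(\mu)\|^2.$$

**Claim 2** *$u_k\to\mu$.*

The squared radii in iteration $k$ sum to at most $C$, while the number of sweeps tends to infinity with $k$. So the smallest radius in iteration $k$ tends to $0$. Let $x_k$ be the starting point of the corresponding sweep. As $\Delta$ is nonincreasing within an iteration, (3.7) gives
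$$\Xi_{k+1}\le\rho^2\Xi_k+2\langle g,x_k-\mu\rangle.$$
Lemma 3.2(ii) yields $\limsup\Xi_k\le\rho^2\limsup\Xi_k$, which proves the claim.

From now on let Assumption 5 hold. Fix $k$, and let $\Delta_n$ be the value of $\Delta(x)$ at the end of phase $n$.

**Claim 3** *There is $C_1$, depending only on the data, such that for each executed phase $n\ge2$ and each $A$ with $2\le A\le n^\theta$,*
$$\Delta_n\le\max\Bigl\{C_1\sqrt A\,n^{-\theta},\ \Delta_{n/2}-\frac A4n^{-\theta}\Bigr\}.\tag{3.8}$$

Use the scales (3.6), and let $h^*$ be the least power of two with $h^*\ge An\delta$. Then $2\le h^*\le n$ and $h^*<2An\delta$.

*Case a: a sweep of this phase fails with cutoff $h^*$.* Let $x$ be its starting point, and put $m=\lceil\ell/\zeta\rceil$. Since $n\delta=\delta^2/(\ell\zeta)\ge\ell/\zeta$, we have $m\le2\ell/\zeta\le h^*$. The first $m$ steps therefore form a sweep whose radius satisfies
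$$\omega^2<\frac{mh^*}{n^2}\le\frac{2\ell}{\zeta}\cdot\frac{2A\delta}{n}=4A\ell^2.$$
Thus $\omega\le2\sqrt A\,\ell$ and $\omega/m\le2\sqrt A\,\zeta$. Since $\ell^q=\zeta^{pq}=\delta$, inequalities (3.7), (3.1) and (3.3) give $\Delta_n\le\Delta(x)\le C_1\sqrt A\,\delta$.

*Case b: no sweep of this phase fails with cutoff $h^*$.* Then $h\ge h^*$ throughout the phase, so its total length is at least $3n$. The failed sweeps have total length less than $n+n/2+\dots=2n$. Hence the successful sweeps have total length greater than $n$. They decrease $\Delta$ by at least $nh^*/(4n^2)\ge A\delta/4$. This proves (3.8).

**Claim 4** *$\Delta_n\le Cn^{-\theta}$ for every executed phase.*

Choose a power of two $n_0$ with $n_0^\theta\ge\max\{2,16C_1^2\}$. For $n\ge n_0$, (3.8) with $A=n^\theta$ gives
$$\Delta_n\le\max\{1/4,\Delta_{n/2}-1/4\}.$$
Since $\Delta\le C$, there is a power of two $n_1\ge n_0$, depending only on the data, such that $\Delta_{n_1}\le1/4$ if phase $n_1$ is executed.

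Now fix $A=n_1^\theta$. We show by induction that $\Delta_n\le\frac A4n^{-\theta}$ for $n\ge n_1$. This holds at $n_1$. If it holds at $n/2$, then $\Delta_{n/2}\le\frac A2n^{-\theta}$, because $\theta\le1$. Since $C_1\sqrt A\le A/4$, (3.8) gives the bound at $n$. For $n<n_1$, the claim follows from $\Delta\le C$.

To finish, note that the last phase of iteration $k$ has $n>\tau^k/2$. Hence (3.7) gives $\Xi_{k+1}\le\rho^2\Xi_k+C\tau^{-k\theta}$. As $\rho^2\tau^\theta<1$, we get $\Xi_k\le C\tau^{-k\theta}$. Phase $n$ has total length less than $4n$, so $u_{k+1}$ is available after at most $C\tau^k$ parallel steps. If $u_k$ is the latest iterate after $N$ steps, then $N\le C\tau^k$, and the rate follows. □

### 3.3 Optimality

The hard problems below have $G_i=0$, so the resolvents of the $G_i$ carry no information. A *method with $N$ queries* chooses points $X_1,\dots,X_N$, receives $F_1X_k,\dots,F_KX_k$ after choosing $X_k$, and returns a point $X_{N+1}$. Each $X_k$ is an arbitrary measurable function of a random seed and the earlier answers. A parallel step uses at most $2K$ queries.

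Revealing one hidden direction per query is the classical strategy of Nemirovsky and Yudin [14]. Here it has to be reconciled with monotonicity and both error bounds. We do this with a running maximum. The monotonicity argument is a discrete form of Tanaka's inequality for the Skorokhod reflection problem [18].

**Theorem 3.5** *Let $\mathcal H$ be separable and infinite-dimensional, let $K\ge2$ and $p,q\in(0,1]$, and let $\varphi\equiv-e_1$ for a unit vector $e_1$. For every $N\ge1$ and every method with $N$ queries, there is a problem satisfying Assumptions 1, 2 and 5 with*
$$G_i=0,\qquad\mathcal L_i=5,\qquad\kappa_R=\max\{5,R\},\qquad\|\mu\|\le1,$$
*for which $\|X_{N+1}-\mu\|^2\ge N^{-\theta}/64$ with probability at least $1/2$.*

*Proof* Take $n=2N$ in (3.6). Let $e_1,e_2,v_1,\dots,v_n$ be orthonormal, with $e_2$ fixed and the $v_j$ to be chosen in Claim 5. Put
$$\beta=\sqrt{\ell/\zeta}\ge1,\qquad\nu=e_2+\frac\ell\delta e_1,\qquad c_j=\ell\Bigl(1-\frac j{2n}\Bigr).$$
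Then $\|\nu\|^2\le2$, $\ell/2\le c_j\le\ell$ and $n\ell^2/\beta^2=\delta$. For $x\in\mathcal H$, write
$$h=\langle\nu,x\rangle,\qquad z_j=\langle v_j,x\rangle,\qquad y_j=c_j-h-\beta z_j,$$
$$\pi_0=0,\qquad\pi_j=\max\{\pi_{j-1},y_j\},\qquad w_j=\pi_j-\pi_{j-1}.$$
Define
$$S=\{x:h\ge0,\ h+\beta z_j\ge c_j\ \ \forall j\},\qquad S'=\{x:h\ge0,\ h+\beta z_j\ge-\ell\ \ \forall j\},$$
and $S''=S'\cap e_2^\perp$. The operators are
$$Bx=-\beta^{-2}\sum_{j=1}^nw_j(\nu+\beta v_j),\qquad F_1=B+I-P_{S'},\qquad F_i=I-P_{S''}\quad(i\ge2).$$

**Claim 1** *Each $F_i$ is monotone and $5$-Lipschitz continuous.*

A hat denotes the difference of a quantity at two points. The relations $w_j\ge0$, $y_j\le\pi_j$ and $w_j(y_j-\pi_j)=0$ imply $\hat w_j(\hat y_j-\hat\pi_j)\ge0$. Since $\hat\pi_j=\hat w_1+\dots+\hat w_j$,
$$\beta^2\langle\widehat{Bx},\hat x\rangle=\sum_j\hat w_j\hat y_j\ge\sum_j\hat w_j\hat\pi_j=\frac12\Bigl(\hat\pi_n^2+\sum_j\hat w_j^2\Bigr).$$
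Consequently,
$$\|\widehat{Bx}\|^2=\beta^{-4}\|\nu\|^2\hat\pi_n^2+\beta^{-2}\sum_j\hat w_j^2\le4\langle\widehat{Bx},\hat x\rangle.$$
So $B$ is monotone and $4$-Lipschitz continuous. The maps $I-P_{S'}$ and $I-P_{S''}$ are monotone and nonexpansive, and the claim follows.

**Claim 2** *$Z_1=S$, $Z_i=S''$ for $i\ge2$, and Assumption 5(a) holds.*

For $i\ge2$ we have $d(x,S'')=\|F_ix\|$, so only $F_1$ needs attention. It vanishes on $S$, because $S\subset S'$ and all $w_j$ vanish on $S$.

The vector $P_{S'}x-x$ is a nonnegative combination of $\nu$ and the vectors $\nu+\beta v_j$. Let $\alpha\ge0$ be the sum of its coefficients. Then
$$h+2\alpha\ge h+\alpha\|\nu\|^2\ge0,\qquad-\langle F_1x,e_2\rangle=\beta^{-2}\pi_n+\alpha.$$
Since $x+(\pi_n+2\alpha)e_2\in S$, we obtain
$$d(x,S)\le2(\ell/\zeta)\|F_1x\|.\tag{3.9}$$
In particular, $Z_1=S$. Next, monotonicity of $B$ and the inclusion $S\subset S'$ give
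$$\|F_1x\|\,d(x,S)\ge\langle F_1x,x-P_Sx\rangle\ge d(x,S')^2.$$
As $S'+2\ell e_2\subset S$, we have $d(x,S')\ge d(x,S)/2$ whenever $d(x,S)\ge4\ell$. Thus $d(x,S)\le4\max\{\ell,\|F_1x\|\}$ for all $x$. Together with (3.9) and Lemma 2.3, this gives $d(x,S)\le4\|F_1x\|^p$ when $\|F_1x\|\le1$.

**Claim 3** *Assumption 5(b) holds.*

We have $\Phi=S\cap e_2^\perp$. Let $D=\max_id(x,Z_i)$ and $b=\langle P_Sx,e_2\rangle$, so that $|b|\le2D$. The point $P_Sx-be_2+(\delta/\ell)be_1$ has the same values of $h$ and $z_j$ as $P_Sx$, and it lies in $\Phi$. Hence $d(x,\Phi)\le5(\delta/\ell)D$. Moreover, $S''+2\delta e_1\subset\Phi$, so $d(x,\Phi)\le D+2\delta$. Lemma 2.3 gives $d(x,\Phi)\le5D^q$ when $D\le1$.

**Claim 4** *$\mu=\beta^{-1}\sum_jc_jv_j$, and $\|\mu\|^2\le\delta\le1$.*

Call the right-hand side $\mu'$. It belongs to $\Phi$, and $\|\mu'\|^2\le n\ell^2/\beta^2=\delta$. For $x\in\Phi$ we have $\langle e_1,x\rangle=(\delta/\ell)h$, $h\ge0$ and $z_j-c_j/\beta\ge-h/\beta$. Therefore
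$$\langle e_1+\mu',x-\mu'\rangle\ge\frac\delta\ell h-\frac{n\ell}{\beta^2}h=0.$$
This says that $\mu'=P_\Phi(-e_1)=\mu$.

**Claim 5** *Let $\eta=\ell/(4n\beta)$. The $v_j$ can be chosen so that, with probability at least $1/2$, $|\langle X_{N+1},v_j\rangle|\le\eta$ for all $j>N$.*

Let $F_i^{(k)}$ be defined by the same formulas and constants as $F_i$, but using only the indices $j\le k$. We first show that
$$|z_j|\le\eta\ \text{ for all }j\ge k\quad\Longrightarrow\quad F_ix=F_i^{(k)}x\ \text{ for all }i.\tag{3.10}$$
For $j>k$ we have $y_j-y_k\le-\ell/(2n)+2\beta\eta=0$, and so $w_j=0$. The projections of $x$ onto the truncated versions of $S'$ and $S''$ have $h\ge0$ and leave $z_j$ unchanged for $j>k$. Since $\beta\eta\le\ell$, they satisfy the omitted constraints, and so they equal $P_{S'}x$ and $P_{S''}x$. This proves (3.10).

Fix an infinite orthonormal sequence orthogonal to $e_1$ and $e_2$. We select $v_1,\dots,v_n$ from it in turn. At stage $k\le N+1$, let $\tilde X_k$ be the point that the method produces when each earlier query $\tilde X_l$ is answered by $(F_i^{(l)}\tilde X_l)_i$. This uses only $v_1,\dots,v_{k-1}$. At every stage $k\le n$, select an unused $v_k$ such that
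$$\mathbb P\Bigl(\max_{l\le\min\{k,N+1\}}|\langle\tilde X_l,v_k\rangle|>\eta\Bigr)\le\frac1{2n}.$$
This is possible because the coefficients of a random vector along an orthonormal sequence tend to zero pointwise, and hence in probability.

With probability at least $1/2$, none of these $n$ events occurs. In that case (3.10) shows inductively that $X_k=\tilde X_k$ for all $k\le N+1$, which proves the claim.

On the event in Claim 5,
$$\|X_{N+1}-\mu\|^2\ge\sum_{j>N}\Bigl(\frac{c_j}\beta-\eta\Bigr)^2\ge\frac{N\ell^2}{16\beta^2}=\frac\delta{32}\ge\frac{N^{-\theta}}{64}.\qquad\square$$

With $u_0=u_1=0$, the data of these problems are bounded independently of $N$. Thus Theorems 3.3 and 3.4 match Theorem 3.5 up to a constant factor.

## 4 Illustrations

We first show that the exponent $\theta_0$ is a limitation of PITTA itself. The result covers all inertial parameters up to $1/2$; the experiments in [17] use $\xi_k\le1/4$.

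**Proposition 4.1** *Fix $p,q\in(0,1]$ and the parameters $\lambda_i,\gamma_1^i$. For each $N\ge1$ there is a problem in $\mathbb R^4$ with $K=2$ that satisfies Assumptions 1, 2, 4 and 5, has data bounded independently of $N$, and has the following property. For all $a_k,b_k\in[0,1]$ and $\xi_k\in[0,1/2]$, PITTA started at $u_0=u_1=0$ satisfies*
$$\|u_k-\mu\|^2\ge N^{-\theta_0}/9\qquad(1\le k\le N+1).$$

*Proof* Here put $\delta=N^{-\theta_0}$, $\ell=\delta^{1/q}$ and $\zeta=\ell^{1/p}$. Then $\zeta\le\ell\le\delta\le1$ and $\zeta^2=\delta/N$. Let $\mathbb B\subset\mathbb R^2$ be the closed disc of radius $4\ell$ about $0$, and define
$$Ax=\Bigl(x_2+\frac\ell\delta\bigl(x_1+\sqrt\delta\,x_3\bigr),\ x_4\Bigr),\qquad f(y)=\frac\zeta\ell(y_2,-y_1)+y-P_{\mathbb B}y.$$
Then $\|A\|^2\le3$, and $f$ is monotone and $2$-Lipschitz continuous. With $\eta=1/(24\gamma_1^1)$, take $F_1x=\eta A^{T}f(Ax)$, $G_1=0$ and $F_2=0$. Let $G_2$ be the normal cone operator of
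$$Z_2=[-\delta,\delta]\times\{0\}\times[-\sqrt\delta,\sqrt\delta]\times\{0\},$$
and let $\varphi\equiv(-1,0,0,0)$.

**Claim 1** *Assumption 5 holds uniformly in $N$, $\|\mu\|\le\sqrt2$, and $\mu_3\ge\sqrt\delta/2$.*

The rotational and radial parts of $f$ are orthogonal, and $\|A^Ty\|\ge\|y\|$. Hence
$$X:=\|F_1x\|/\eta\ge\max\{(\zeta/\ell)\|Ax\|,\ \|Ax\|-4\ell\}.$$
Thus $Z_1=\ker A$. Adjusting $x_2$ and $x_4$ shows that $d(x,Z_1)\le\|Ax\|$. By Lemma 2.3, $d(x,Z_1)\le5X^p$ when $X\le1$. For $i=2$, condition (a) is trivial, since $G_2$ has domain $Z_2$.

Let $D=\max_id(x,Z_i)$ and $x'=P_{Z_2}x$. Replacing $x_1'$ by $-\sqrt\delta\,x_3'$ gives a point of $\Phi$ at distance $(\delta/\ell)\|Ax'\|$ from $x'$. Moreover, $\|Ax'\|\le\min\{2\ell,4D\}$. Lemma 2.3 gives $d(x,\Phi)\le5D^q$ when $D\le1$.

Finally, $\Phi=\{(-\sqrt\delta\,z,0,z,0):|z|\le\sqrt\delta\}$. Minimizing $(1-\sqrt\delta\,z)^2+z^2$ gives $\mu_3=\sqrt\delta/(1+\delta)$.

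**Claim 2** *A sweep of length one from a point $x$ with $|x_3|\le\sqrt\delta$ satisfies $|\bar t_3-x_3|\le\sqrt\delta/(24N)$.*

Worker 2 returns $x'=P_{Z_2}x$, and $x_3'=x_3$. Put $D_2=\|x-x'\|$. Worker 1 computes $s=x-\gamma F_1x$ and $t=x-\gamma F_1s$, where $\gamma F_1$ is $\frac14$-Lipschitz continuous. Since $\|Ax'\|\le2\ell$, we have $\|\gamma F_1x'\|\le\zeta/4$. Therefore
$$\|s-x\|\le\frac{D_2+\zeta}4,\qquad\|t-x\|\le\frac54\|s-x\|\le\frac{D_2+\zeta}3.$$
If worker 1 is selected, then $D_2\le\|t-x\|$, so $D_2\le\zeta/2$ and $\|s-x'\|\le\zeta$. It follows that $|s_4|\le\zeta$ and $As\in\mathbb B$. Hence
$$|t_3-x_3|=\gamma\eta\,\frac\ell{\sqrt\delta}\,\frac\zeta\ell\,|s_4|\le\frac{\zeta^2}{24\sqrt\delta}=\frac{\sqrt\delta}{24N},$$
which proves the claim.

Let $z_k$ be the third coordinate of $u_k$, and put $V_k=|z_k|+|z_k-z_{k-1}|$. As long as $V_k\le\sqrt\delta$, Claim 2 applies at $r_k$ and gives
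$$z_{k+1}=(1-a_k)z_k+b_k\xi_k(z_k-z_{k-1})+\varepsilon_k,\qquad|\varepsilon_k|\le\frac{\sqrt\delta}{24N}.$$
Since $b_k\xi_k\le1/2$, this implies $V_{k+1}\le V_k+\sqrt\delta/(12N)$. From $V_1=0$ we get $|z_k|\le\sqrt\delta/12$ for $k\le N+1$. By Claim 1, $\|u_k-\mu\|\ge\sqrt\delta/3$. □

We next turn to the signal recovery model of [17], which seeks a common minimizer of
$$\tfrac12\|H_ix-b_i\|_2^2+\eta_i\|x\|_1,\qquad i=1,\dots,K.\tag{4.1}$$
Here $H_i$ is a filter matrix, $b_i$ is an observation and $\eta_i>0$. This is (1.1) with $F_ix=H_i^T(H_ix-b_i)$ and $G_i=\eta_i\partial\|\cdot\|_1$.

**Corollary 4.2** *If the problems (4.1) have a common minimizer and Assumption 4 holds, then Assumption 5 holds with $p=q=1$. Hence Algorithm 2, and PITTA with the parameters of Theorem 3.3(ii), have error $O(N^{-1/2})$ after $N$ parallel steps.*

*Proof* The graph of $M_i$ is a finite union of polyhedra. For such operators, Robinson's theorem [16] gives $\kappa,\varepsilon>0$ with $d(x,Z_i)\le\kappa\|v\|$ whenever $v\in M_ix$ and $\|v\|\le\varepsilon$. For larger $\|v\|$, use $d(x,Z_i)\le R\le(R/\varepsilon)\|v\|$. Each $Z_i$ is a convex polyhedron, so Hoffman's bound [11] gives $d(x,\Phi)\le\kappa'\max_id(x,Z_i)$ for some $\kappa'$. □

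## 5 Discussion

Under Assumption 5, for a fixed $K\ge2$ and in infinite dimension, the worst-case cost of computing $\mu$ to accuracy $\varepsilon$ has order
$$\varepsilon^{-2(1+p-pq)/(pq)}.$$
This exponent is not a function of the product $pq$ alone. Poor conditioning of a single inclusion can be partly offset by local steps, so it is cheaper than poor conditioning of the intersection. PITTA does not exploit this difference and is polynomially slower in the worst case when $p<1$. When $p=1$, suitably tuned PITTA already has the optimal order.

The hard problems depend on $N$, so the lower bounds do not exclude faster convergence on an individual problem or on a subclass such as (4.1). We have not optimized the dependence of the constants on $K$, $\rho$ or the other data.
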